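\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\rmld}{rmld}
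\DeclareMathOperator{\outdeg}{outdeg}
\DeclareMathOperator{\In}{Int}

\title{Reciprocal Maximum Likelihood Degrees of\\ Multivariate Brownian Motion Tree Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the reciprocal maximum likelihood degree of the Brownian motion model for $d$ traits on a phylogenetic tree, when every edge carries its own symmetric $d\times d$ matrix of parameters. The formula holds for all trees and all $d$, and its case $d=1$ is a theorem of Boege, Coons, Eur, Maraj and R\"ottger. It is a product over the internal vertices, and we compute the factors by localization on varieties of complete quadrics.
\end{abstract}

\section{Introduction}

Throughout, $T$ is a tree with leaves $0,\dots,n$, where $n\ge2$, and with no vertex of degree two. It is rooted at the leaf $0$. We write $\In(T)$ for its set of internal vertices and $\outdeg(v)$ for the number of children of $v$. The space $\Sy^d$ of complex symmetric $d\times d$ matrices has dimension $D=\binom{d+1}{2}$, and $[d]=\{1,\dots,d\}$.

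Suppose that $d$ correlated traits evolve along $T$ by Brownian motion, and that their increment along the edge $e$ has covariance matrix $\Theta_e$. Let $\mathbf v_e\in\{0,1\}^n$ mark the leaves below $e$, and put $Q_e=\mathbf v_e\otimes\Id_d$. The $nd$ trait values at the non-root leaves then have covariance matrix
\[
\Sigma_T(\Theta)=\sum_e Q_e\Theta_eQ_e^\top .
\]
The linear map $\Sigma_T$ is injective on tuples of symmetric matrices. Its image $\cL_{T,d}\subseteq\Sy^{nd}$ consists of the block matrices whose $(i,j)$ block is symmetric and depends only on the most recent common ancestor of $i$ and $j$. The \emph{multivariate Brownian motion tree model} $\cM_{T,d}$ is the set of real positive definite matrices in $\cL_{T,d}$. For $d=1$ it is Felsenstein's model \cite{Fel}. Models in which the covariance between traits varies over the tree are used in comparative biology \cite{RC,CEM}, and $\cM_{T,d}$ lets it vary from edge to edge.

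Given a sample covariance matrix $S$, the reciprocal (or dual) maximum likelihood estimate maximizes
\[
\ell_S^\vee(\Sigma)=\log\det\Sigma-\tr(S^{-1}\Sigma)
\]
over the model; see \cite[Section 3]{STZ}.

\begin{dfn}
The \emph{reciprocal ML-degree} $\rmld(\cM_{T,d})$ counts the invertible complex critical points of $\ell_S^\vee$ on $\cL_{T,d}$ for generic $S$.
\end{dfn}

For one trait, Sturmfels, Timme and Zwiernik \cite{STZ} found that binary trees have reciprocal ML-degree one. Boege, Coons, Eur, Maraj and R\"ottger \cite{BCEMR} then proved
\begin{equation}\label{eq:old}
\rmld(\cM_{T,1})=\prod_{v\in\In(T)}\big(2^{\outdeg(v)}-\outdeg(v)-1\big).
\end{equation}
Their proof rests on the toric parametrization of \cite{SUZ}, which uses that the edge parameters are scalars. Later papers treat the ordinary ML-degree of star trees \cite{CCMN}, toric structures for colored trees \cite{CMR}, and numerical reciprocal estimation \cite{LW}, all for a single trait. We know of no earlier formula for $d\ge2$.

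Our main result extends \eqref{eq:old} to every $d$. It is stated in terms of rational functions of $x_1,\dots,x_d$, on which the symmetric group $\mathfrak S_d$ acts by permuting the variables. Let $\tau_a$ be the transposition $(a\ a{+}1)$, and put
\[
\psi(t)=\frac{1-t}{t},\qquad \partial_a=\frac{1}{x_a-x_{a+1}}(1-\tau_a).
\]
Define functions $\gamma_I(x_1,\dots,x_d)$ for $I\subseteq[d]$ by the following rules.
\begin{enumerate}
\item[(R1)] If $1\in I$, then $\gamma_I=\gamma_{I\setminus\{1\}}(x_2,\dots,x_d)$, formed for the ground set $\{2,\dots,d\}$.
\item[(R2)] If $a\in I$ and $a+1\in[d]\setminus I$, then $\gamma_{\tau_aI}=(\partial_a-\tau_a)\gamma_I$.
\item[(R3)] $\sum_{I}(-1)^{\sum_{a\in I}(d+1-a)}\gamma_I=\prod_{a\le b}\psi(x_a+x_b)$.
\end{enumerate}
By induction on $d\ge 0$, the first two rules give $\gamma_I$ for $I\neq\emptyset$ and the third gives $\gamma_\emptyset$. Lemma~\ref{lem:cells} shows that the rules are consistent.

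For $0\le q\le d$, let $\Pi_q$ be the set of partitions of $\{q+1,\dots,d\}$ into singletons and \emph{pairs} $\{a,a+1\}$. Number the blocks of $\pi\in\Pi_q$ from left to right by $1,\dots,\ell$. Put $y_j=2x_a$ if block $j$ is $\{a\}$, put $y_j=x_a+x_{a+1}$ if it is $\{a,a+1\}$, and put $y_{\ell+1}=-1$. A set $I$ \emph{splits} a pair if it contains exactly one of its two elements. With further variables $u_1,\dots,u_q$, let
\begin{align*}
\omega_\pi&=\prod_{1\le a<b\le d}\psi(x_a-x_b)\prod_{\{a,a+1\}\in\pi}\frac{\psi(x_{a+1}-x_a)}{2}\ \prod_{j=1}^{\ell}\frac1{y_j-y_{j+1}},\\
\Gamma_\pi&=\sum_{I\subseteq[d]}\gamma_I\prod_{a\in I\cap[q]}u_a\prod_{\substack{\{a,a+1\}\in\pi\\ \text{split by }I}}\frac1{1+x_a-x_{a+1}} .
\end{align*}
Finally, writing $[u_1\cdots u_q]$ for coefficient extraction, let
\begin{equation}\label{eq:Phi}
\Phi_{d,k}=\sum_{q=0}^d\frac{(-1)^q}{q!}\sum_{\pi\in\Pi_q}\ \sum_{w\in\mathfrak S_d}w\Big(\omega_\pi\cdot[u_1\cdots u_q]\,\Gamma_\pi^{\,k+1}\Big).
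\end{equation}

\begin{thm}\label{thm:main}
For $d\ge1$ and $k\ge2$, the rational function $\Phi_{d,k}$ is regular at $(\frac12,\dots,\frac12)$. If $N_d(k)$ denotes its value there, then every tree $T$ as above satisfies
\[
\rmld(\cM_{T,d})=\prod_{v\in\In(T)}N_d(\outdeg(v)).
\]
\end{thm}

The out-degree enters \eqref{eq:Phi} only as an exponent, so each $d$ leads to a closed expression in $k$. Let $\deg\cQ_d>0$ be the degree of the variety of complete quadrics on $\CC^d$ in its Segre embedding (see Section~\ref{s:quadrics}).

\begin{cor}\label{cor:main}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] One has $N_1(k)=2^k-k-1$ and
\[
N_2(k)=4^{k-1}(k^2-k+4)-2^kk(k+1)+k^2-1 .
\]
\item[(b)] For each $d$ there are polynomials $c_{d,r}\in\QQ[k]$ of degree at most $D$ with $N_d(k)=\sum_{r=0}^dc_{d,r}(k)2^{rk}$. For fixed $d$ and $k\to\infty$,
\[
N_d(k)\sim\frac{\deg\cQ_d}{2^{\binom d2}(D-1)!}\;k^{D-1}\,2^{dk}.
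\]
\end{enumerate}
\end{cor}

For instance, a tree with two internal vertices of out-degree three has reciprocal ML-degree $16$ for one trait and $72^2=5184$ for two. A binary tree has reciprocal ML-degree $3^{n-1}$ for two traits.

The proof of Theorem~\ref{thm:main} has three steps. Section~\ref{s:chern} expresses the reciprocal ML-degree through an equivariant Chern class, and Section~\ref{s:glue} reduces the problem to star trees. The third and main step is to compute the class of a star tree. We stratify its parameter space by the kernels of the matrices $\Theta_e$. Section~\ref{s:cells} treats one edge, Section~\ref{s:quadrics} separates the edges by means of a Lagrange multiplier that ranges over complete quadrics, and Section~\ref{s:star} adds up the strata.

Several of the tools have been used on related questions. The link between degrees of gradient maps and Euler characteristics is due to Dimca and Papadima \cite{DP}. For $d=1$, the Chern class of the star tree determinant was computed by Aluffi and Marcolli \cite{AMa} in the setting of banana graphs. Complete quadrics were applied to ML-degrees of generic linear models in \cite{MMW,MMMSV}. There they compactify the covariance matrix itself, whereas ours live on spaces of dimension at most $d$, whatever the size of the tree.

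\section{Equivariant Chern Classes}\label{s:chern}

We regard $\Theta\in\Sy^d$ as a bilinear form on $\CC^d$, and identify $\Sy^d$ with its dual by the trace pairing. Let $\TT\subset\GL_d$ be the diagonal torus. We give the basis vector $e_a$ the weight $-x_a$, so that the space of forms has weights $x_a+x_b$. For a representation $V$, let $e(V)$ be the product of its weights.

We use the equivariant Chern--Schwartz--MacPherson class $c^\TT$ of Ohmoto \cite{Ohm}; see also \cite[Sections 2 and 3]{Web}. It is additive in invariant constructible functions and multiplicative on products. It commutes with restriction to open sets and with proper push-forward, where functions are pushed forward by taking Euler characteristics of fibers. If $Y$ is the complement of an invariant simple normal crossing divisor in a smooth variety, then $c^\TT(\one_Y)$ is the total Chern class of the logarithmic tangent bundle \cite{Alu}. For equivariant intersection theory and localization we refer to \cite{Ful,EG}.

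Let $V$ be a representation of $\TT$ with nonzero weights. For a pure-dimensional $\TT$-variety $Y$ with an equivariant map $\phi:Y\to V$, usually an inclusion, put
\[
\gamma(Y)=(-1)^{\dim Y}\,\frac{c^\TT(\phi_*\one_Y)}{e(V)}\bigg|_{x\mapsto-x}\ \in\ \frac1{e(V)}\QQ[x].
\]
Thus $(-1)^{\dim Y}\gamma(Y)$ is additive, and $\gamma(Y)$ does not change when $V$ is enlarged. A line of weight $t$ has $\gamma(\CC)=\psi(t)$ and $\gamma(\CC^*)=1/t$.

We need one consequence of localization. Let $V$ be a sum of copies of $\Sy^d$, and let $P\subseteq H$ be subgroups of $\GL_d$ containing the upper triangular group. Let $Y\subseteq V$ be $P$-stable, and let $O\subseteq H/P$ be open and $\TT$-stable. Then $\widetilde Y=\{(hP,hy):hP\in O,\ y\in Y\}$ satisfies
\begin{equation}\label{eq:bundle}
\gamma(\widetilde Y)=\sum_{wP\in(H/P)^\TT}\gamma(O\cap O_w)\cdot w\gamma(Y),
\end{equation}
where $O_w$ is the standard affine chart centered at $wP$. Indeed, $\widetilde Y$ is equivariantly isomorphic to $(O\cap O_w)\times wY$ over $O_w$, and one localizes the push-forward along $H/P\times V\to V$.

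Put $f_T=\det\Sigma_T$, and let $U_T$ be the set of tuples $\Theta$ with $f_T(\Theta)\ne0$. The critical equations of $\ell_S^\vee$ on $U_T$ are
\begin{equation}\label{eq:crit}
\nabla_{\Theta_e}\log f_T=W_e\quad\text{for all edges }e,\qquad\text{where }W_e=Q_e^\top S^{-1}Q_e .
\end{equation}
The tuple $W$ is generic because $\Sigma_T$ is injective. The map $\nabla\log f_T$ is dominant because its differential is negative definite at points of the model. So the solutions of \eqref{eq:crit} are reduced, and they avoid any proper closed subset fixed in advance.

\begin{thm}\label{thm:degree}
The reciprocal ML-degree of $\cM_{T,d}$ is the value of $\gamma(U_T)$ at $(\frac12,\dots,\frac12)$.
\end{thm}

The proof uses a form of Ginzburg's theorem on characteristic cycles \cite{Gin}; see \cite{AMSS} for the equivariant setting. We include an argument for the version that we need. Let a further torus $\CC^*$ act on $V\times V^*\times\CC$ by scaling the last two factors, with weight $\hbar$. Fundamental classes are taken equivariantly for $\TT\times\CC^*$.

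\begin{lemma}\label{lem:conormal}
Let $Y\subseteq V$ be smooth, irreducible and $\TT$-stable. Suppose that $Y=\overline Y\cap\{g\ne0\}$ for a polynomial $g$ that is a weight vector, and let $\kappa>0$. Let $\Lambda(Y)$ be the closure of
\[
\{(y,W,s)\in Y\times V^*\times\CC:\ W|_{\cT_yY}=\kappa s\,\dd\log g\}
\]
in $V\times V^*\times\CC$. Then $[\Lambda(Y)]=e(V)\gamma(Y)$ at $\hbar=1$, whatever the choice of $g$ and $\kappa$.
\end{lemma}

\begin{proof}
Choose an equivariant resolution $\phi:\widehat Y\to\overline Y$ that is an isomorphism over $Y$ and has a simple normal crossing boundary. On $\widehat Y\times V^*\times\CC$, consider the section $\phi^*W-\kappa s\,\dd\log g$ of the logarithmic cotangent bundle twisted by $\hbar$. Its localized Euler class has dimension $\dim V+1$. Over $Y$, the zero scheme is the smooth variety in the statement.

At a zero on the boundary, the residue of $\dd\log g$ is nonzero. This forces $s=0$, and then $\phi^*W$ vanishes on the tangent space of the boundary stratum. Hence these zeros have isotropic image in $V\times V^*$, of dimension at most $\dim V$. The Euler class therefore pushes forward to $[\Lambda(Y)]$.

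At $\hbar=1$ the Euler class is $\sum_i(-1)^ic_i$, where the $c_i$ are the Chern classes of the logarithmic tangent bundle. We have $\sum_i\phi_*c_i=c^\TT(\one_Y)$, and $\phi_*c_i$ has degree $i+\dim V-\dim Y$. So the push-forward is $e(V)\gamma(Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Apply the lemma to $U_T$ with $g=f_T$ and $\kappa=1$. Restrict to a one-parameter subgroup on which $x_a=\hbar/2$ for all $a$. It fixes $W$ and scales $(\Theta,s)$, so the class of $\Lambda(U_T)$ equals the class of its slice at a generic $W$. As a cycle, this slice is the sum of the lines spanned by $(\Theta,1)$ for the solutions $\Theta$ of \eqref{eq:crit}. Each line has class $\hbar^{\dim V}=e(V)$.
\end{proof}

\section{Gluing Trees}\label{s:glue}

Let $e$ be an edge of $T$ between two internal vertices. Let $T'$ be the tree obtained by deleting everything below $e$, so that $e$ becomes a leaf edge. Let $T''$ consist of $e$ and everything below it, so that $e$ becomes the root edge.

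\begin{thm}\label{thm:glue}
One has $\rmld(\cM_{T,d})=\rmld(\cM_{T',d})\cdot\rmld(\cM_{T'',d})$.
\end{thm}

For $d=1$ this was obtained from toric fiber products in \cite{BCEMR}; compare also \cite[Theorem 4.4]{ACGR}. We use Felsenstein's pruning transformation \cite{Fel} instead.

\begin{proof}
Write $\Sigma_{T'}=C'+Q'\Theta_eQ'^\top$ and $\Sigma_{T''}=C''+Q''\Theta_eQ''^\top$, where $C'$ and $C''$ collect the other edges. These two matrices are positive definite when all edge parameters are. We may therefore work on the dense open set where they are invertible and
\[
R'=(Q'^\top C'^{-1}Q')^{-1},\qquad R''=(Q''^\top C''^{-1}Q'')^{-1}
\]
exist. With $h'=\det C'/\det R'$ and $h''=\det C''/\det R''$, we have
\[
f_{T'}=h'\det(\Theta_e+R'),\qquad f_{T''}=h''\det(\Theta_e+R'').
\]

Let $Z$ be the invertible matrix whose first $d$ rows are $R''Q''^\top C''^{-1}$ and whose other rows form a basis of the left kernel of $Q''$. Then $ZQ''=\binom{\Id}{0}$ and $ZC''Z^\top=R''\oplus C_0$, where $\det C_0=h''(\det Z)^2$. Congruence by $Z$ on the leaves below $e$ turns $\Sigma_T$ into $\Sigma_{T'}\oplus C_0$, with $\Theta_e$ replaced by $\Theta_e+R''$. Hence
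\[
f_T=h'h''\det(\Theta_e+R'+R'').
\]

Equation \eqref{eq:crit} for $e$ now reads $\Theta_e=W_e^{-1}-R'-R''$. After eliminating $\Theta_e$, the equation for another edge $e'$ of $T'$ becomes
\[
\nabla_{\Theta_{e'}}\big(\log h'+\tr(W_eR')\big)=W_{e'},
\]
and likewise for $T''$. These two systems have disjoint sets of unknowns. They are exactly the critical equations of $T'$ and of $T''$ after the same elimination.
\end{proof}

\section{Symmetric Matrices with Prescribed Kernel Position}\label{s:cells}

In this section we interpret the functions $\gamma_I$ geometrically. Put $G_a=\langle e_1,\dots,e_a\rangle$. The \emph{jump set} of a subspace $K\subseteq\CC^d$ is $\{a:K\cap G_a\ne K\cap G_{a-1}\}$. Let
\[
Y_I=\{\Theta\in\Sy^d:\ \ker\Theta\text{ has jump set }I\},
\]
and let $g_I$ be the principal minor of $\Theta$ on the complement $I^c$. The variety $Y_I$ is the product of a Schubert cell with the set of invertible symmetric matrices indexed by $I^c$. So it is smooth and irreducible of codimension $\sum_{a\in I}(d+1-a)$. The cell is closed in the set of complements of $\langle e_a:a\notin I\rangle$, which gives $Y_I=\overline{Y_I}\cap\{g_I\ne0\}$.

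Fix $\pi\in\Pi_q$. Call $I\subseteq[d]$ \emph{upper} if it contains the larger element of each pair of $\pi$ that it splits. Let $I^-$ then be the set obtained by replacing these elements by the smaller ones, and put
\[
Y_I^\pi=\overline{Y_I}\cap\{g_Ig_{I^-}\ne0\}.
\]
For $\Theta\in Y_I$ and a split pair $\{a,a+1\}$, the kernel of $\Theta$ induces a line $\langle e_{a+1}+z_ae_a\rangle$ in $G_{a+1}/G_{a-1}$. The ratio $g_{I^-}/g_I$ is the square of the corresponding ratio of Pl\"ucker coordinates of the kernel, and equals $\prod z_a^2$. Thus $Y^\pi_I$ is the part of $Y_I$ where none of these lines is a coordinate axis.

For $J\subseteq[q]$, let $\Gamma_{\pi,J}$ be the coefficient of $\prod_{a\in J}u_a$ in $\Gamma_\pi$.

\begin{lemma}\label{lem:cells}
The functions $\gamma(Y_I)$ satisfy \textup{(R1)--(R3)}, so $\gamma_I=\gamma(Y_I)$. Moreover, $\Gamma_{\pi,J}=\sum_I\gamma(Y_I^\pi)$, where $I$ runs over the upper sets with $I\cap[q]=J$.
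\end{lemma}

The operator in (R2) is familiar from the recursion of Aluffi and Mihalcea \cite{AMi} for Schubert cells in flag manifolds.

\begin{proof}
If $1\in I$, the matrices in $Y_I$ have zero first row and column, which gives (R1). Rule (R3) is additivity for $\Sy^d=\bigsqcup Y_I$.

Let $I$ be upper. Take $P$ to be the upper triangular group, and let $H$ be generated by $P$ and the transpositions of the split pairs. Then $H/P$ is a product of projective lines $\PP(G_{a+1}/G_{a-1})$. The map $H\times_PY_{I^-}\to\Sy^d$ is injective, since the point of $H/P$ records the lines induced by the kernel. We obtain $Y_I$ by removing $\langle e_a\rangle$ from each factor, and $Y_I^\pi$ by removing $\langle e_{a+1}\rangle$ as well. The tangent weights at these two points are $\alpha_a=x_a-x_{a+1}$ and $-\alpha_a$. So \eqref{eq:bundle} gives
\[
\gamma(Y_I)=\prod_a\Big(\frac1{\alpha_a}+\psi(-\alpha_a)\tau_a\Big)\gamma(Y_{I^-})=\prod_a(\partial_a-\tau_a)\,\gamma(Y_{I^-}),\qquad
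\gamma(Y_I^\pi)=\prod_a\partial_a\,\gamma(Y_{I^-}),
\]
with products over the split pairs. For a partition with a single pair, the first identity is (R2). The second, together with $1+\partial_a-\tau_a=(1+\alpha_a)\partial_a$, shows that
\[
\gamma(Y_I^\pi)\prod_a(1+\alpha_a)=\sum_{I'}\gamma_{I'},
\]
where $I'$ runs over the sets obtained from $I$ by transposing some of the split pairs. Summing over $I$ proves the last claim.
\end{proof}

Next we find equations for $\Lambda(Y_I^\pi)$. For $\xi\in\mathfrak{gl}_d$ and $C\in\Sy^d$, consider the vector fields
\[
v_\xi(\Theta)=\Theta\xi+\xi^\top\Theta,\qquad v^C(\Theta)=\Theta C\Theta .
\]
The vectors $v^C(\Theta)$ are all the forms whose kernel contains $\ker\Theta$. So if $Y$ is the set of forms whose kernel lies in one orbit of a group $H\subseteq\GL_d$, then the tangent spaces of $Y$ are spanned by the $v^C$ and by the $v_\xi$ with $\xi\in\operatorname{Lie}H$. A covector $W$ takes the values
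\begin{equation}\label{eq:pair}
W(v_\xi)=2\tr(W\Theta\xi),\qquad W(v^C)=\tr(\Theta W\Theta C).
\end{equation}
Suppose further that $H$ is connected and contains $\TT$, that the kernels have dimension $|I|$, and that $g_I$ has no zero on $Y$. Then
\begin{equation}\label{eq:dlog}
\dd\log g_I(v_\xi)=2\sum_{a\notin I}\xi_{aa},\qquad \dd\log g_I(v^C)=\tr(\Theta C)
\end{equation}
on $Y$. The first identity holds because a nowhere vanishing regular function is invariant under unipotent groups. The second follows from $\Theta=\Theta_{[d],I^c}(\Theta_{I^c,I^c})^{-1}\Theta_{I^c,[d]}$.

Let $M=\Sy^d\times\Sy^d$ be the cotangent bundle of $\Sy^d$, with coordinates $(\Theta,W)$. The singletons $\{1\},\dots,\{q\}$ and the blocks of $\pi$ define a block structure on $d\times d$ matrices.

\begin{lemma}\label{lem:scheme}
Let $\cG_\pi\subseteq M$ be the subscheme on which $B=\Id-W\Theta$ is block upper triangular, satisfies $\Theta B=0$, and has $B_{aa}=B_{a+1,a+1}$ for each pair of $\pi$. Then $\cG_\pi$ is smooth of pure dimension $D$. It has one component for each upper set $I$. On this component the diagonal of $B$ is $\frac12(\one_I+\one_{I^-})$, and the component equals
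\begin{equation}\label{eq:component}
\{(\Theta,W):\ \Theta\in Y_I^\pi,\ \ W|_{\cT_\Theta Y_I^\pi}=\tfrac12\dd\log(g_Ig_{I^-})\}.
\end{equation}
\end{lemma}

\begin{proof}
The equation $\Theta B=0$ implies $B-B^2=W\Theta B=0$. The scheme of idempotents in a finite-dimensional complex algebra is smooth, and its components are conjugacy classes, since every tangent vector $Z$ at $B$ is the commutator $[[Z,B],B]$. By equivariance, the scheme $\{\Theta B=0\}$ is a fiber bundle over each class of idempotent matrices. Its fiber over $\Id\oplus0$ is given by $\Theta=0\oplus\Theta'$ and $W=W'\oplus\Theta'^{-1}$, which is smooth.

The block triangular idempotents map smoothly to the block diagonal ones, again by equivariance. The $2\times2$ idempotents with equal diagonal entries form the two reduced points $0$ and $\Id$ and the smooth curve on which the diagonal is $(\frac12,\frac12)$ and the other two entries have product $\frac14$. It follows that $\cG_\pi$ is smooth. It also follows that the diagonal of $B$ is $\frac12(\one_I+\one_{I^-})$ for a unique upper set $I$.

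At such a point $\ker\Theta=\operatorname{im}B$. The graded pieces of this subspace are the images of the diagonal blocks of $B$, so $\Theta\in Y_I^\pi$. The kernels occurring in $Y_I^\pi$ form one orbit of the group generated by $\TT$ and the block upper unitriangular matrices. By \eqref{eq:pair} and \eqref{eq:dlog}, the condition on $W$ in \eqref{eq:component} says exactly that $\Theta B=0$ and that $B$ is block upper triangular with the stated diagonal. Finally, \eqref{eq:component} is an affine bundle over $Y_I^\pi$, irreducible of dimension $D$.
\end{proof}

The next lemma is needed only for Corollary~\ref{cor:main}(b).

\begin{lemma}\label{lem:first}
Put $x_a=\frac12+\epsilon_a$ and $\lambda_a=-2(\epsilon_{a+1}+\dots+\epsilon_d)$. On the hyperplane $\sum\epsilon_a=0$ we have $\gamma_I=1+\sum_a\lambda_a+O(\epsilon^2)$, where $a$ runs over the elements of $[d-1]$ such that $I$ splits $\{a,a+1\}$.
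\end{lemma}

\begin{proof}
Write a generic $W$ as $u\diag(\delta)u^\top$ with $u$ upper unitriangular. Then $\delta_a=\Delta_{a-1}/\Delta_a$, where $\Delta_a$ is the principal minor of $W$ on $\{a+1,\dots,d\}$. The matrix
\[
\Theta(W)=\nabla\log\prod_{a\notin I}\delta_a=u^{-\top}\diag\big(\one_{I^c}(a)/\delta_a\big)u^{-1}
\]
gives $B=u\diag(\one_I)u^{-1}$ and $\Theta B=0$. By Lemma~\ref{lem:scheme} for a partition without pairs, $\Lambda(Y_I)$ is the closure of the set of points $(s\Theta(W),W,s)$.

Now $\Theta(W)$ is a sum of terms $\pm\nabla\log\Delta_a$, over the indices $a$ in the statement and possibly $a=0$. Let $\Delta$ be the product of these distinct irreducible minors. Let $\lambda$ be its weight, where $W_{ab}$ has weight $\hbar-x_a-x_b$. Away from the singular locus of $\{\Delta=0\}$, the vector $\Delta\cdot(\Theta(W),1)$ is regular and nonzero. Over this open set of matrices $W$, the variety $\Lambda(Y_I)$ is thus a line bundle of weight $\hbar-\lambda$, and
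\[
(\hbar-\lambda)[\Lambda(Y_I)]=\hbar\,e(\Sy^d).
\]
The removed set has codimension at least two, and the weights of $W$ involve only the variables $\epsilon_a=x_a-\hbar/2$. So the identity holds in $\QQ[\epsilon,\hbar]$ modulo $(\epsilon)^2$. At $\hbar=1$ the minor $\Delta_a$ has weight $\lambda_a$, and $\lambda_0$ vanishes on our hyperplane.
\end{proof}

\section{Complete Quadrics}\label{s:quadrics}

Fix $0\le q\le d$ and put $E=\CC^d/G_q$. We view forms on $E$ also as forms on $\CC^d$. Let $P_q\subseteq\GL_d$ be the stabilizer of $G_1,\dots,G_q$. It contains $\GL(E)$ as the lower right block. A bar denotes the endomorphism induced on $E$.

If $K=\ker\Theta$ lies in $G_q$, then the inverse of $\Theta$ on $\CC^d/K$ gives a symmetric map
\[
A(\Theta):\ E^*\longrightarrow(\CC^d/K)^*\longrightarrow\CC^d/K\longrightarrow E .
\]
On $Y_J$ with $J\subseteq[q]$, this is the lower right block of $(\Theta_{J^c,J^c})^{-1}$ of size $d-q$. For a tuple $\mathbf J=(J_1,\dots,J_m)$ of subsets of $[q]$, put
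\[
Y_{\mathbf J}=\Big\{(\Theta_1,\dots,\Theta_m)\in Y_{J_1}\times\dots\times Y_{J_m}:\ \det\sum_iA(\Theta_i)\ne0\Big\}.
\]
Let $\omega'_\pi$ be $\omega_\pi$ without the factors $\psi(x_a-x_b)$ that have $a\le q$. The goal of this section is the following formula.

\begin{thm}\label{thm:stratum}
With $w$ running over the permutations of $\{q+1,\dots,d\}$, one has
\[
\gamma(Y_{\mathbf J})=\sum_{\pi\in\Pi_q}\sum_w w\Big(\omega'_\pi\prod_{i=1}^m\Gamma_{\pi,J_i}\Big).
\]
\end{thm}

For $q=d$ this is the multiplicativity of $\gamma$, so assume that $r=d-q\ge1$. We recall the standard description of the variety $\cQ_r$ of complete quadrics on $E$ \cite{DCP,Str}. It is the closure of the set of tuples $([X],[\wedge^2X],\dots,[\wedge^{r-1}X])$ with $X$ a nondegenerate form. If $L_j$ are the hyperplane classes of the factors, then $\deg\cQ_r$ is the top self-intersection number of $\sum_jL_j$. The variety is smooth and has finitely many $\GL(E)$-orbits. A point of it is a flag $0=F_0\subsetneq\dots\subsetneq F_\ell=E$ with a nondegenerate form $X_j$, up to scale, on each $F_j/F_{j-1}$.

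Let $\cX$ be the total space of the pull-back to $\cQ_r$ of the tautological line bundle on $\PP(\Sym^2E^*)$. A point $p\in\cX$ includes a form $X_p$ on $E$, which is a multiple of $X_\ell$. The map $p\mapsto X_p$ is proper, and it is an isomorphism over the set $\cX^\circ$ of nondegenerate forms. The variety $\cX$ is covered by translates of the chart
\[
X=u^\top\diag(t_1\cdots t_r,\ t_2\cdots t_r,\ \dots,\ t_r)\,u,\qquad u\text{ lower unitriangular},\quad t\in\CC^r.
\]
Let $\Omega_p$ be the space of endomorphisms of $E$ that preserve the flag and are self-adjoint on each $F_j/F_{j-1}$. On the chart, these are the matrices $u^{-1}Zu$ with $Z_{ba}=t_a\cdots t_{b-1}Z_{ab}$ for $a<b$. So they form a vector bundle $\Omega$ of rank $\dim\cX$.

Let $\CC^*$ scale the fibers of $\cX$ with weight $\hbar$. Each $\pi\in\Pi_q$ gives a torus fixed point $p_\pi$ on the zero section. Its flag is given by the blocks of $\pi$, and its forms are $(e_a^*)^2$ for singletons and $e_a^*e_{a+1}^*$ for pairs. Every fixed point is $wp_\pi$ for a unique $\pi$, and for $2^i$ permutations $w$ if $\pi$ has $i$ pairs. The weights at $p_\pi$ are as follows.
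\[
\begin{array}{c|c|c|c|c}
 & q<a<b & \{a,a+1\}\in\pi & \text{block }j<\ell & \text{block }\ell\\ \hline
\cT\cX & x_a-x_b & x_{a+1}-x_a & y_j-y_{j+1} & y_\ell+\hbar\\
\Omega & x_b-x_a & x_a-x_{a+1} & 0 & 0
\end{array}
\]
Consequently,
\begin{equation}\label{eq:weights}
\frac{e(\Omega_{p_\pi}\otimes\hbar)}{e(\cT_{p_\pi}\cX)}=2^i\,\omega'_\pi\qquad\text{at }\hbar=1.
\end{equation}

For $J\subseteq[q]$, let $\cF_J^\circ\subseteq\cX^\circ\times\CC^*\times M$ be the set of $(X,s,\Theta,W)$ with
\[
\Theta\in Y_J\qquad\text{and}\qquad W|_{\cT_\Theta Y_J}=s\,\dd\log g_J+\tr(X\,\dd A).
\]
It is irreducible, and smooth of relative dimension $D$ over $\cX^\circ\times\CC^*$. Let $\cF_J$ be its closure in $\cX\times\CC\times M$. This variety is stable under $P_q$ and under scaling of $(X,s,W)$. We prove three lemmas about it. From now on, $B=s\,\Id-W\Theta$.

\begin{lemma}\label{lem:eqs}
Every point $(p,s,\Theta,W)$ of $\cF_J$ satisfies
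\begin{equation}\label{eq:F}
\Theta B=X_p,\qquad B\in\operatorname{Lie}P_q,\qquad B_{aa}=s\one_J(a)\ \text{ for }a\le q,\qquad\overline B\in\Omega_p .
\end{equation}
Over $\cX^\circ\times\CC^*$, we have $\cF_J=\cF_J^\circ$ and $\overline B=A(\Theta)X$.
\end{lemma}

\begin{proof}
The kernels occurring in $Y_J$ form one $P_q$-orbit. For $\xi\in\operatorname{Lie}P_q$, the derivative of $A$ along $v_\xi$ is $-\overline\xi A-A\overline\xi^{\top}$. Its derivative along $v^C$ is the image of $-C$ in $\Sym^2E$. By \eqref{eq:pair} and \eqref{eq:dlog}, the condition on $W$ in the definition of $\cF_J^\circ$ is equivalent to
\[
\Theta B=X\qquad\text{and}\qquad\tr(B\xi)=s\sum_{a\in J}\xi_{aa}+\tr(AX\overline\xi)\quad\text{for all }\xi\in\operatorname{Lie}P_q .
\]
These are the first three conditions in \eqref{eq:F} together with $\overline B=AX$. The map $AX$ is self-adjoint for $X$, so the closed conditions \eqref{eq:F} hold on $\cF_J^\circ$ and hence on $\cF_J$.

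Now take a point of $\cF_J$ over $\cX^\circ\times\CC^*$, and let $K=\ker\Theta$. Since $B$ acts on $K$ as $s$, the equation $\Theta B=X$ gives $K\subseteq\ker X=G_q$ and $B(G_q)\subseteq K$. So $B/s$ restricts to a triangular projection of $G_q$ onto $K$ with diagonal $\one_J$. Thus $\Theta\in Y_J$. The set $\cF_J^\circ$ is closed in the locus where $\Theta\in Y_J$, so it contains the point.
\end{proof}

\begin{lemma}\label{lem:isotropic}
\textup{(a)} For each $p\in\cX$, the fiber of $\cF_J$ over $(p,0)$ lies in a finite union of smooth Lagrangian subvarieties of $M$.

\textup{(b)} Consider the tuples $(\Theta_i,W_i)_i\in M^m$ for which there is a $p$ with $(p,0,\Theta_i,W_i)\in\cF_{J_i}$ for all $i$ and $\sum_i\overline B_i=0$. They form a set of dimension at most $mD$.
\end{lemma}

\begin{proof}
(a) Let $H\subseteq P_q$ be the group of matrices that preserve the flag of $p$ and act by isometries on each $F_j/F_{j-1}$. It has finitely many orbits on subspaces of $\CC^d$. Indeed, subspaces with the same graded pieces are conjugate under its unipotent radical, and Witt's theorem applies to the graded pieces. So $\Sy^d$ is a finite union of smooth connected strata whose tangent spaces are spanned by the $v^C$ and by the $v_\xi$ with $\xi\in\operatorname{Lie}H$.

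These fields span a Lie algebra, with $[v^C,v^{C'}]=0$ and $[v_\xi,v^C]=v^{\xi C+C\xi^\top}$. Define a linear form $\chi$ on it by $\chi(v_\xi)=0$ and $\chi(v^C)=-\tr(X_pC)$. It vanishes on brackets because $H$ preserves $X_p$. Self-adjoint and skew-adjoint maps are orthogonal for the trace form. So \eqref{eq:pair} and \eqref{eq:F} show that our fiber lies in the set where $W(v)=\chi(v)$ for all fields $v$ in the Lie algebra.

The cotangent lifts of the fields preserve this set. Over each stratum it is therefore either empty, or defined by requiring that $W$ restrict to a one-form $\beta$ with $\beta(v)=\chi(v)$. We have $\dd\beta(v,v')=-\chi([v,v'])=0$, so each nonempty piece is Lagrangian.

(b) For fixed $p$, the tuples form a set $Z_p$ that is isotropic by (a). By \eqref{eq:pair}, the moment map of $\GL(E)$ on $M^m$ is a constant multiple of the lower right block of $\sum_iW_i\Theta_i$, so it vanishes on $Z_p$. Hence the symplectic form pulls back to zero under the action map $\GL(E)\times Z_p\to M^m$. This gives $\dim\GL(E)Z_p\le mD$. The set in question is a finite union of such sets, one for each orbit in $\cX$.
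\end{proof}

\begin{lemma}\label{lem:fiber}
At $\hbar=1$, the restriction of $[\cF_J]$ to $\{wp_\pi\}\times\CC\times M$ equals $e(\Sy^d)\cdot w\Gamma_{\pi,J}$.
\end{lemma}

\begin{proof}
By $\GL(E)$-symmetry we may take $w=1$. Since $\cX$ is smooth, every component of the fiber of $\cF_J$ over $p_\pi$ has dimension at least $D+1$. By Lemma~\ref{lem:isotropic}(a), none lies in $\{s=0\}$. By scaling, the components are determined by the slice $s=1$.

By \eqref{eq:F}, this slice is a closed subscheme of $\cG_\pi$, and all its components have dimension at least $D$. Lemma~\ref{lem:scheme} shows that it is reduced, and that it is a union of components \eqref{eq:component} with $I\cap[q]=J$.

We claim that every such component occurs. Let $X=\bigoplus_j\eta_jX_j$, where $X_j$ are the forms of $p_\pi$. Then $X$ tends to $p_\pi$ when $\eta_\ell$ and all ratios $\eta_j/\eta_{j+1}$ tend to zero. Take $s=1$, and take $\Theta$ and $W$ block diagonal as follows. For $a\le q$, put $\Theta_{aa}=W_{aa}=1-\one_J(a)$. In block $j$, use an $X_j$-orthonormal basis, let $W$ be the identity, and let $\Theta$ be diagonal with entries solving $\theta-\theta^2=\eta_j$. These points lie in $\cF_J^\circ$ by the proof of Lemma~\ref{lem:eqs}. Each root $\theta$ may be chosen to tend to $0$ or to $1$. So the limit of $B$ can have any prescribed rank in each block of $\pi$. These ranks determine $I$, and the claim follows.

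The intersection of $\cF_J$ with $\{p_\pi\}\times\CC\times M$ is thus proper and generically reduced. Its components are the varieties $\Lambda(Y_I^\pi)$ for the upper sets $I$ with $I\cap[q]=J$. Lemmas~\ref{lem:conormal} and~\ref{lem:cells} give its class.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stratum}]
Write $A_i=A(\Theta_i)$, and put
\[
\kappa=\frac1{d+1},\qquad g=\det\Big(\sum_iA_i\Big)\prod_ig_{J_i}(\Theta_i)^{d+1}.
\]
The determinant is a signed sum of products of one minor of each $A_i$. By Jacobi's formula for the minors of an inverse, it becomes a polynomial after multiplication by $\prod_ig_{J_i}(\Theta_i)$. So $g$ is a polynomial divisible by every $g_{J_i}(\Theta_i)$, and Lemma~\ref{lem:conormal} applies to $Y_{\mathbf J}$, $g$ and $\kappa$.

In $\cX\times\CC\times M^m$, intersect the pull-backs of $\cF_{J_1},\dots,\cF_{J_m}$. On the intersection,
\[
\sum_i\overline B_i-\kappa s\,\Id
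\]
is a section of $\Omega\otimes\hbar$. Let $\cZ$ be its zero scheme. The refined intersection product and the localized Euler class give an equivariant cycle class $\zeta$ on $\cZ$ of dimension $mD+1$. Its image in the ambient space is $e(\Omega\otimes\hbar)\prod_i[\cF_{J_i}]$.

Consider a point of $\cZ$ with $s\ne0$, and let $N\subseteq E$ be the kernel of $X_p$. This is a member of the flag of $p$, so each $\overline B_i$ preserves it. We have $(s\,\Id-B_i)B_i=W_iX_p$, so the eigenvalues of $\overline B_i$ on $N$ lie in $\{0,s\}$. Taking traces on $N$ shows that $\kappa\dim N$ is an integer. By the choice of $\kappa$, this forces $N=0$.

By Lemma~\ref{lem:eqs}, the part of $\cZ$ with $s\neq0$ therefore lies in the fiber product of the smooth families $\cF_{J_i}^\circ$. There it is cut out by $(\sum_iA_i)X=\kappa s\,\Id$. So it is the smooth variety given by
\[
\Theta\in Y_{\mathbf J},\qquad X=\kappa s\Big(\sum_iA_i\Big)^{-1},\qquad W|_{\cT_\Theta Y_{\mathbf J}}=\kappa s\,\dd\log g .
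\]
It projects isomorphically onto a dense open subset of $\Lambda(Y_{\mathbf J})$.

The projection $\cZ\to\CC\times M^m$ is proper because $X_p=\Theta_1B_1$ on $\cZ$. By Lemma~\ref{lem:isotropic}(b), the part with $s=0$ has image of dimension at most $mD$. Hence $\zeta$ pushes forward to $[\Lambda(Y_{\mathbf J})]$. If we also retain the coordinate $X_p$, the push-forward is the graph of $\Theta_1B_1$ over $\Lambda(Y_{\mathbf J})$, with class $e(\Sym^2E^*\otimes\hbar)[\Lambda(Y_{\mathbf J})]$. Localization for the proper map $\cX\to\Sym^2E^*$ now gives
\[
[\Lambda(Y_{\mathbf J})]=\sum_{p\text{ fixed}}\frac{e(\Omega_p\otimes\hbar)}{e(\cT_p\cX)}\prod_{i=1}^m[\cF_{J_i}]\big|_p .
\]
Set $\hbar=1$ and divide by $e(\Sy^d)^m$. The theorem follows from Lemma~\ref{lem:conormal}, Lemma~\ref{lem:fiber} and \eqref{eq:weights}.
\end{proof}

\section{Reciprocal ML-degree of multivariate star tree models}\label{s:star}

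Let $S_k$ be the tree with one internal vertex, of out-degree $k\geq2$. It has $m=k+1$ edges, and we write $\Theta_1,\dots,\Theta_m$ for their parameters.

\begin{thm}\label{thm:star}
One has $\gamma(U_{S_k})=\Phi_{d,k}$. In particular, $\Phi_{d,k}$ is regular at $(\frac12,\dots,\frac12)$ and $\rmld(\cM_{S_k,d})=N_d(k)$.
\end{thm}

We first describe $U_{S_k}$ in terms of the kernels $K_i=\ker\Theta_i$.

\begin{lemma}\label{lem:U}
A tuple $\Theta$ lies in $U_{S_k}$ if and only if the sum $G=\sum_iK_i$ is direct and $\sum_iA(\Theta_i)$ is invertible. Here $A$ is formed with $E=\CC^d/G$.
\end{lemma}

\begin{proof}
The kernel of $\Sigma_{S_k}(\Theta)$ is isomorphic to the space of $(z_1,\dots,z_m)\in(\CC^d)^m$ with $\sum_iz_i=0$ and $\Theta_1z_1=\dots=\Theta_mz_m$. The common value $y$ of the $\Theta_iz_i$ lies in $E^*$. Nonzero solutions with $y=0$ exist exactly when the sum is not direct. For a given $y\in E^*$, the equation $\Theta_iz_i=y$ determines $z_i$ modulo $K_i$. The $z_i$ can be chosen to have sum zero exactly when $\sum_iA(\Theta_i)y=0$.
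\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
For $0\le q\le d$, put
\[
\widetilde U_q=\GL_d\times_{P_q}\bigsqcup_{\mathbf J}Y_{\mathbf J},
\]
where $\mathbf J$ runs over the ordered partitions of $[q]$ into $m$ possibly empty parts. Each $Y_{\mathbf J}$ has codimension $\sum_{a\le q}(d+1-a)$, and $\GL_d/P_q$ has dimension $\sum_{a\le q}(d-a)$. So $\widetilde U_q$ has pure dimension $mD-q$.

Consider the fiber of $\widetilde U_q\to(\Sy^d)^m$ over $\Theta$. Let $G'_1\subset\dots\subset G'_q$ be a flag with $\dim G'_a=a$ and $K_i\subseteq G'_q$ for all $i$. The jump sets of the $K_i$ for this flag partition $[q]$ exactly when $G'_a=\bigoplus_i(G'_a\cap K_i)$ for all $a$. By Lemma~\ref{lem:U}, the fiber is therefore empty unless $\Theta\in U_{S_k}$ and $q=\sum_i\dim K_i$. In that case it consists of the complete flags in $\bigoplus_iK_i$ that are fixed by the torus scaling the summands. So its Euler characteristic is $q!$.

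By additivity, $\gamma(U_{S_k})=\sum_q\frac{(-1)^q}{q!}\gamma(\widetilde U_q)$. Formula \eqref{eq:bundle} gives
\[
\gamma(\widetilde U_q)=\sum_{w\in\mathfrak S_d/\mathfrak S_{d-q}}w\Big(\prod_{a\le q,\ a<b}\psi(x_a-x_b)\sum_{\mathbf J}\gamma(Y_{\mathbf J})\Big).
\]
Insert Theorem~\ref{thm:stratum} and use $\sum_{\mathbf J}\prod_i\Gamma_{\pi,J_i}=[u_1\cdots u_q]\Gamma_\pi^m$. The result is \eqref{eq:Phi}. The denominator of $\gamma(U_{S_k})$ divides $\prod_{a\le b}(x_a+x_b)^m$, which proves regularity. The last claim follows from Theorem~\ref{thm:degree}.
\end{proof}

The results announced in the introduction now follow.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:star} settles regularity and the case of one internal vertex. Otherwise $T$ has an edge between two internal vertices. The trees $T'$ and $T''$ of Section~\ref{s:glue} then partition $\In(T)$ and preserve all out-degrees. Theorem~\ref{thm:glue} and induction on $|\In(T)|$ finish the proof.
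\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(a) For $d=1$ we have $\gamma_\emptyset=1/(2x_1)$ and $\gamma_{\{1\}}=1$. The terms $q=0$ and $q=1$ of \eqref{eq:Phi} take the values $2^k$ and $-(k+1)$.

For $d=2$, restrict to the line $x_1=(1+z)/2$, $x_2=(1-z)/2$. Rules (R1)--(R3) give $\gamma_\emptyset=\gamma_{\{1,2\}}=1$ and $\gamma_{\{1\}}=\gamma_{\{2\}}=1/(1-z)$ there. Put $\rho=(2-z)/(1-z)$, so that
\[
\rho^k=2^k\Big(1+\frac k2z+\frac{k(k+3)}8z^2+\cdots\Big).
\]
The transposition acts by $z\mapsto-z$, so the sum over $\mathfrak S_2$ doubles constant terms. The four summands of \eqref{eq:Phi} with $w=1$ are listed below.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|c}
q&\pi&\text{summand}&\text{twice its constant term}\\ \hline
0&\{1\},\{2\}&2^k\rho^k/z^2&4^{k-1}k(k+3)\\
0&\{1,2\}&-\frac{1-z^2}{4z^2}\big(2+\frac2{1-z^2}\big)^{k+1}&-4^k(k-1)\\
1&\{2\}&-(k+1)\rho^k/z&-2^kk(k+1)\\
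2&\emptyset&\frac{(k+1)(1-z)}{2z}\big(1+\frac{k}{(1-z)^2}\big)&k^2-1
\end{array}
\]
The last column adds up to the stated value of $N_2(k)$.

(b) Put $x_a=\frac12+z\epsilon_a$, where $\epsilon$ is a generic rational vector with coordinate sum zero. Then $N_d(k)$ is the sum of the constant terms in $z$ of the summands of \eqref{eq:Phi}. The pole of $\omega_\pi$ at $z=0$ has order $D-q-1$ if $q<d$, and order $D-d$ if $q=d$. By Lemma~\ref{lem:first}, we have $\Gamma_{\pi,\emptyset}=2^{d-q}(1+O(z))$. So the coefficient of $z^j$ in $\Gamma_{\pi,\emptyset}^m$ is $2^{(d-q)m}$ times a polynomial in $m$ of degree at most $j$. Moreover, $[u_1\cdots u_q](\Gamma_\pi/\Gamma_{\pi,\emptyset})^m$ is a polynomial in $m$ of degree at most $q$, with coefficients regular at $z=0$. The terms with a given $q$ thus contribute $2^{(d-q)m}$ times a polynomial in $m$. Its degree is at most $D$, and at most $D-1$ if $q<d$.

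It remains to find the coefficient of $m^{D-1}$ for $q=0$. Each set $\{a,a+1\}$ is split by half of the subsets of $[d]$. So Lemma~\ref{lem:first} gives
\[
\Gamma_\pi=2^d\Big(1+\frac z2L_\pi+O(z^2)\Big),\qquad L_\pi=\sum_{a=1}^{d-1}\lambda_a-\sum_{\{a,a+1\}\in\pi}(\epsilon_a-\epsilon_{a+1}).
\]
Take $\epsilon$ as the equivariant parameters on $\cQ_d$. The class $L_{d-a}$ restricts at $p_\pi$ to $\lambda_a-(\epsilon_a-\epsilon_{a+1})$ if $\{a,a+1\}\in\pi$, and to $\lambda_a$ otherwise. Hence $L_\pi$ is the restriction of $L=\sum_jL_j$. The weight $y_\ell+1$ tends to $2$, so by \eqref{eq:weights} the coefficient of $m^{D-1}2^{dm}$ is
\[
\frac12\sum_{p\text{ fixed}}\frac{(L|_p/2)^{D-1}}{(D-1)!\;e(\cT_p\cQ_d)}=\frac{\deg\cQ_d}{2^D(D-1)!}.
\]
This is positive, and substituting $m=k+1$ gives the asymptotic formula.
\end{proof}

\begin{rem}
The value $N_2(2)=3$ can be seen directly. Under inversion, the critical points of $\ell_S^\vee$ correspond to the invertible critical points of the determinant on $S^{-1}+\cL_{S_2,d}^\perp$. The space $\cL_{S_2,d}^\perp$ consists of the matrices $\left(\begin{smallmatrix}0&Z\\-Z&0\end{smallmatrix}\right)$ with $Z$ skew-symmetric. For $d=2$ the determinant is a quartic in one variable with distinct roots, and it has three critical points.
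\end{rem}

\end{document}
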